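\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\SN}{\mathop{\rm SN}\nolimits}
\newcommand{\sign}{\mathop{\rm sign}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\var}{\mathop{\rm var}\nolimits}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\biblioitem}{\par\vskip 1ex\noindent\hangindent=2em\hangafter=1 }
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{On obtaining the canonical form of scale mixtures of skew-normal
distributions without moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The canonical form of a scale mixture of skew-normal distributions is known to
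be an invariant co-ordinate system for some pairs of moment-based scatter
matrices. We give a single pair, built from spatial signs, which yields the
canonical form for every mixing distribution, with no moment assumption. Its
eigenvalues are separated by at least a constant times $\delta_*^6$, uniformly
in the mixing distribution, where $\delta_*$ is the canonical skewness
parameter. The exponent six is best possible: any smooth pair with a
separation of larger order at the skew-normal distribution becomes proportional
at some skewed scale mixture. This applies to the covariance and kurtosis
matrices, whose exceptional set is found explicitly. The sample version of the
new pair estimates the canonical direction at the minimax rate.
\end{abstract}

\vspace{2ex}\noindent\emph{Key-words:} canonical form, heavy tails, invariant
co-ordinate selection, minimax rate, scale mixtures of skew-normal
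distributions, spatial signs, triples test.

\section{Introduction}

Scale mixtures of skew-normal distributions (Branco and Dey, 2001) describe
multivariate data which are both asymmetric and heavy-tailed. Each of them has
a canonical form, that is, an affine image in which only the first component is
skewed. This was shown by Azzalini and Capitanio (1999) for the skew-normal
distribution and by Capitanio (2012) for the whole class. The asymmetry is then
measured by one number $\delta_*\in[0,1)$. Canonical forms of wider families
are studied by Zuo \emph{et al.} (2023) and Wang \emph{et al.} (2023).

Capitanio (2012, Propositions 2 and 6) also identified the canonical form with
an invariant co-ordinate system in the sense of Tyler \emph{et al.} (2009). She
obtained the transform by diagonalizing the covariance matrix $\Sigma$ jointly
with either the scale parameter $\Omega$ or a kurtosis matrix $\mathcal K$. A
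related approach maximizes the skewness of a projection. It was developed by
Loperfido (2010) for the skew-normal distribution, and by Arevalillo and
Navarro (2020) for scale mixtures satisfying a moment inequality. The closest
work to ours is Arevalillo and Navarro (2021), who obtain the canonical
direction of a scale mixture from eigenvector problems for the third cumulant
matrix and for the scatter matrices of the model.

All these methods require moments, so that none of them applies, for instance,
to a skew $t$ distribution with at most two degrees of freedom. There is also a
second difficulty. Two scatter matrices carry no information when they are
proportional, a case which is set aside in the proof of Capitanio's
Proposition~6. For mixtures of normal distributions with different means such
exceptions are known to occur (Tyler \emph{et al.}, 2009; Becquart
\emph{et al.}, 2024). One may therefore ask whether some pair works throughout
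the class, and how well its eigenvalues can be separated.

This paper answers both questions. The main result, Proposition~\ref{p:main},
gives a pair which exists for every mixing distribution and always yields the
canonical form, with a relative eigenvalue gap of at least
$10^{-9}(d+4)^{-3}\delta_*^6$ in dimension $d$. Proposition~\ref{p:nogo} shows
that no smooth pair has a uniform gap of larger order in $\delta_*$. In fact a
smooth pair which does better at the skew-normal distribution must fail
completely at some two-point scale mixture. The pair $(\Sigma,\mathcal K)$ is
of this kind, so that Capitanio's Proposition~6 needs a further hypothesis.
Finally, the new pair leads to an estimator of the canonical direction with
error of order $\delta_*^{-3}n^{-1/2}$, uniformly in the mixing distribution,
and this rate is minimax.

The construction uses known ingredients: the shape matrix of Tyler (1987),
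symmetrized as in D\"umbgen (1998), and the contrast behind the triples test of
symmetry (Davis and Quade, 1978; Randles \emph{et al.}, 1980). The use of an
equivariant skewness vector alongside scatter matrices appears in Kankainen
\emph{et al.} (2007). The new step is an inequality which bounds the triples
index of skewness from below for all mixing distributions at once.

\section{The canonical form and pairs of scatter matrices}

Throughout, $d\ge2$. We write $\phi$ and $\Phi$ for the $N(0,1)$ density and
distribution function, $\phi_d$ for the $N_d(0,I_d)$ density, and
$b=(2/\pi)^{1/2}$. For a full rank correlation matrix $\bar\Omega$, the density
of $Z\sim\SN_d(0,\bar\Omega,\alpha)$ is the $N_d(0,\bar\Omega)$ density
multiplied by $2\Phi(\alpha\T z)$. A scale mixture of skew-normal distributions
is a variate
\[
  Y=\xi+\omega SZ,
\]
where $\omega$ is a positive diagonal matrix and $S>0$ is independent of $Z$.
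Nothing else is assumed about $S$ unless stated. Put
\[
 \Omega=\omega\bar\Omega\omega,\qquad
 \alpha_*=(\alpha\T\bar\Omega\alpha)^{1/2},\qquad
 \delta=\frac{\bar\Omega\alpha}{(1+\alpha_*^2)^{1/2}},\qquad
 \delta_*=\frac{\alpha_*}{(1+\alpha_*^2)^{1/2}} .
\]
Suppose that $\alpha\ne0$. Let $H_0$ be any matrix with $H_0\T\Omega H_0=I_d$
whose first column is $\omega\inv\alpha/\alpha_*$; the first column of
$(H_0\T)\inv=\Omega H_0$ is then $\omega\delta/\delta_*$. The variate
$Y^*=H_0\T(Y-\xi)$ is a canonical form of $Y$ (Capitanio, 2012, Definition~2).
By the usual additive representation of the skew-normal distribution, it is
distributed as
\begin{equation}\label{e:canon}
 S\left(\delta_*|U|+(1-\delta_*^2)^{1/2}N_1,\;N_2,\ldots,N_d\right)\T ,
\end{equation}
where $U,N_1,\ldots,N_d$ are $N(0,1)$ variates, independent of each other and
of $S$. We call $\omega\inv\alpha$ the canonical direction.

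A scatter matrix is a positive definite matrix $V(Y)$, depending on the
distribution of $Y$, such that $V(AY+a)$ is a positive multiple of $AV(Y)A\T$
for all non-singular $A$ and all $a$. The multiple is allowed because it has no
effect on invariant co-ordinates other than a common change of scale. The next
statement records the symmetry argument of Tyler \emph{et al.} (2009) and
Capitanio (2012) in the form needed here.

\begin{proposition}\label{p:structure}
Let $\alpha\ne0$ and let $V_1,V_2$ be scatter matrices defined at $Y$. Then
$\omega\inv\alpha$ is an eigenvector of $V_1\inv V_2$, with eigenvalue
$\lambda_*$ say, and all vectors orthogonal to $\omega\delta$ are eigenvectors
with a common eigenvalue $\lambda_0$. The gap
\[
  \Gamma=\lambda_*/\lambda_0-1
\]
depends only on $d$, $\delta_*$ and the distribution of $S$. If $\Gamma=0$,
then $V_1$ and $V_2$ are proportional. If $\Gamma\ne0$ and
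\begin{equation}\label{e:ics}
 H\T V_1H=I_d,\qquad H\T V_2H=\diag(\lambda_*,\lambda_0,\ldots,\lambda_0),
\end{equation}
then $H\T(Y-\xi)$ is a canonical form, up to a non-zero factor on the first
component and a common positive factor on the others.
\end{proposition}
\emph{Proof.} The distribution (\ref{e:canon}) is unchanged by orthogonal
transformations of its last $d-1$ components. Hence
$V_i(Y^*)=\diag(v_i,v_i',\ldots,v_i')$, and $V_1\inv V_2$ is a multiple of
\[
 H_0\diag(v_2/v_1,\,v_2'/v_1',\ldots,v_2'/v_1')H_0\inv .
\]
This gives the eigenvectors and the assertions about $\Gamma$. If
$\Gamma\neq0$, then (\ref{e:ics}) forces $H_0\inv H$ to be block diagonal, with
a scalar block and a multiple of an orthogonal matrix of order $d-1$. QED

\medskip
We say that the pair \emph{succeeds} at $Y$ if $\Gamma\ne0$, and that it
\emph{fails} otherwise. The scale factors in the statement arise with any
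normalization other than $H\T\Omega H=I_d$, including the normalization
$H\T\Sigma H=I_d$ in Capitanio's Proposition~6.

\section{A pair of scatter matrices for all scale mixtures}

We first prove an inequality in the scalar case, and then apply it to the
projections of $Y$.

\subsection{The triples index of a scalar scale mixture}

For $-1<\tau<1$, let $X_1,X_2,X_3$ be independent copies of
$S\{\tau|U|+(1-\tau^2)^{1/2}N_1\}$, and define the triples index
\[
  \eta(\tau)=E\{\sign(X_1+X_2-2X_3)\}.
\]
It is an odd function of $\tau$.

\begin{proposition}\label{p:triples}
For every distribution of $S$ and every $\tau\in[0,1)$, we have
$\eta(\tau)\ge10^{-5}\tau^3$.
\end{proposition}
\emph{Proof.} Let $\tau>0$ and $\alpha_\tau=\tau(1-\tau^2)^{-1/2}$. Denote by
$S_i$ and $U_i$ the variates entering $X_i$, and put $T_i=S_i|U_i|$. Given
$S_i=s$, the density of $T_i$ is $p(t,s)=2\phi(t/s)/s$, for $t>0$. Condition on
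$T_i=t_i$ and $S_i=s_i$ for $i=1,2,3$. If $\{i,j,k\}=\{1,2,3\}$, the
conditional mean of $\sign(X_j+X_k-2X_i)$ is $\Psi_i(t_j+t_k-2t_i)$, where
\[
 \Psi_i(x)=2\Phi(\alpha_\tau x/\sigma_i)-1,\qquad
 \sigma_i^2=3s_i^2+s_1^2+s_2^2+s_3^2 .
\]
By exchangeability,
\begin{equation}\label{e:ordered}
 \eta(\tau)=2E\Big\{1(T_1<T_2<T_3)\sum_{i=1}^3\Psi_i(T_j+T_k-2T_i)\Big\}.
\end{equation}

On the region $\mathcal R=\{0<t_1<t_2<(t_1+t_3)/2\}$, put
\[
  x=t_2+t_3-2t_1,\qquad y=t_1+t_3-2t_2,
\]
so that $x>y>0$. The reflection $t_2\mapsto t_1+t_3-t_2=t_2+y$ preserves
Lebesgue measure and maps $\mathcal R$ onto the rest of the ordered region,
apart from a null set. At a point of $\mathcal R$ and at its reflection, the
sum in (\ref{e:ordered}) equals, respectively,
\[
 \Psi_1(x)+\Psi_2(y)-\Psi_3(x+y)\qquad\text{and}\qquad
 \Psi_1(x+y)-\Psi_2(y)-\Psi_3(x).
\]
Write $p_i(s)=p(t_i,s)$, $\bar p(s)=p(t_2+y,s)$ and $q=p_2-\bar p>0$. If $F$ is
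the distribution of $S$, we obtain
\begin{equation}\label{e:split}
 \frac{\eta(\tau)}2=\int_{\mathcal R}\iiint p_1(s_1)p_3(s_3)
 \big\{\bar p(s_2)J_1+q(s_2)(J_2+J_3+J_4)\big\}\prod_{i=1}^3\dd F(s_i)\dd t,
\end{equation}
where
\begin{align*}
 J_1&=\Psi_1(x)-\Psi_3(x)+\Psi_1(x+y)-\Psi_3(x+y), &
 J_2&=\Psi_1(x)-\Psi_3(x),\\
 J_3&=\Psi_2(y)-\Psi_3(y), &
 J_4&=\Psi_3(x)+\Psi_3(y)-\Psi_3(x+y).
\end{align*}
Each term is a bounded function times an integrable weight, so the terms can be
treated separately.

The functions $J_1$ and $J_2$ change sign when $s_1$ and $s_3$ are
interchanged, and they are positive when $s_1<s_3$. The ratio
$p_1(s)/p_3(s)=\exp\{(t_3^2-t_1^2)/(2s^2)\}$ decreases in $s$, so that
\[
 p_1(s_1)p_3(s_3)\ge p_1(s_3)p_3(s_1)\qquad(s_1<s_3).
\]
Pairing $(s_1,s_3)$ with $(s_3,s_1)$ shows that the contributions of $J_1$ and
$J_2$ to (\ref{e:split}) are non-negative. The same argument applies to $J_3$,
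with $s_2$ in place of $s_1$. Indeed $t_2<t_2+y<t_3$, and therefore
\[
 \frac{q(s)}{p_3(s)}=\exp\Big(\frac{t_3^2-t_2^2}{2s^2}\Big)
 -\exp\Big(\frac{t_3^2-(t_2+y)^2}{2s^2}\Big)
\]
is a power series in $s^{-2}$ with non-negative coefficients, hence decreasing
in $s$. Keeping only $J_4$, and using $2t_2+y=t_1+t_3$, we find
\begin{equation}\label{e:lower}
 \eta(\tau)\ge2E\Big[1_{\mathcal R}
 \Big\{1-\exp\Big(-\frac{y(T_1+T_3)}{2S_2^2}\Big)\Big\}J_4\Big].
\end{equation}
The integrand is non-negative, because
\[
 J_4=2\int_0^{\alpha_\tau x/\sigma_3}\!\!\int_0^{\alpha_\tau y/\sigma_3}
 (r+r')\phi(r+r')\dd r\dd r' .
\]

Consider the event
\[
 S_1\le S_2\le S_3,\qquad |U_1|<|U_2|<1/4,\qquad |U_3|>3/2 .
\]
Whatever $F$ is, its probability is at least
$\frac16\cdot\frac12(0.19)^2\cdot0.13>3.9\cdot10^{-4}$. On this event
$(T_1,T_2,T_3)\in\mathcal R$, $x>y>S_3$ and $\sigma_3\le6^{1/2}S_3$. Thus the
factor in braces in (\ref{e:lower}) exceeds $1-e^{-3/4}>1/2$. Both upper limits
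in $J_4$ exceed $6^{-1/2}\tau$, so that
$J_4\ge2\phi(2\cdot6^{-1/2})\,6^{-3/2}\tau^3>0.038\,\tau^3$. Hence
$\eta(\tau)>0.038\cdot3.9\cdot10^{-4}\tau^3>10^{-5}\tau^3$. QED

\subsection{The canonical form without moments}

We use the following result (Tyler, 1987; D\"umbgen and Tyler, 2005). If a
random vector $D$ gives probability zero to every proper linear subspace of
$\Real^d$, then
\begin{equation}\label{e:tyler}
  d\,E\left(\frac{DD\T}{D\T V\inv D}\right)=V,\qquad \det V=1,
\end{equation}
has exactly one positive definite solution.

\begin{definition}\label{d:pair}
Let $Y,Y',Y''$ be independent copies of a variate with a density, and put
$D=Y-Y'$ and $W=Y+Y'-2Y''$. Let $V$ be the solution of (\ref{e:tyler}), and
define
\[
  g=E\left\{\frac{W}{(W\T V\inv W)^{1/2}}\right\},\qquad \tilde V=V+gg\T .
\]
\end{definition}

Both expectations have bounded integrands, and no location parameter is
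involved. Under $Y\mapsto AY+a$, the matrix $V$ becomes $cAVA\T$ and $g$
becomes $c^{1/2}Ag$, with $c=|\det A|^{-2/d}$. Hence $V$ and $\tilde V$ are
scatter matrices. Multiplying both by the median of $D\T V\inv D$ would make
them exactly equivariant.

\begin{proposition}\label{p:main}
Let $Y=\xi+\omega SZ$, where $Z\sim\SN_d(0,\bar\Omega,\alpha)$, $\alpha\ne0$,
and $S>0$ has an arbitrary distribution.
\begin{itemize}
\item[(i)] The vectors $g$ and $V\inv g$ are positive multiples of
$\omega\delta$ and $\omega\inv\alpha$, respectively.
\item[(ii)] The pair $(V,\tilde V)$ succeeds at $Y$. The skewed component
corresponds to the largest eigenvalue of $V\inv\tilde V$, and
\begin{equation}\label{e:gap}
  \Gamma=g\T V\inv g\;\ge\;\frac{10^{-9}}{(d+4)^3}\,\delta_*^6 .
\end{equation}
\item[(iii)] Let $Q\Lambda Q\T$ be a spectral decomposition of
$\Omega^{-1/2}V\Omega^{-1/2}$, with eigenvalues in increasing order, and let
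$H=\Omega^{-1/2}Q$. Choose the sign of the first column of $H$ so that its
inner product with $g$ is positive. Then $H\T(Y-\xi)$ is a canonical form of
$Y$.
\end{itemize}
\end{proposition}
\emph{Proof.} By equivariance we may take $Y=Y^*$. Then $g$ lies on the first
axis and $V$ is proportional to $\diag(\kappa,1,\ldots,1)$ for some $\kappa>0$.
Let the subscript $\perp$ denote the last $d-1$ components of a vector. The
first diagonal entry of (\ref{e:tyler}) reads
\begin{equation}\label{e:kappa}
  E\left(\frac{D_1^2}{D_1^2+\kappa\|D_\perp\|^2}\right)=\frac1d .
\end{equation}
We show first that $\kappa<1$. With $\sigma^2=S^2+S'^2$, we can represent $D$
as
\[
 D_1=\delta_*(S|U|-S'|U'|)+(1-\delta_*^2)^{1/2}\sigma N_1,\qquad
 D_\perp=\sigma N_\perp .
\]
If $|U|$ and $|U'|$ are replaced by $U$ and $U'$, then $D$ becomes spherical,
and the mean of $D_1^2/\|D\|^2$ becomes $1/d$. This replacement never decreases
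the absolute value of $S|U|-S'|U'|$, and it increases it when $UU'<0$. Now
$|m+N_1|$ is strictly stochastically increasing in $|m|$. Hence, for the
original $D$, the left side of (\ref{e:kappa}) at $\kappa=1$ is less than
$1/d$. Since it decreases in $\kappa$, we have $\kappa<1$.

Next, let $N\sim N_d(0,I_d)$ be independent of $W$. For every $z\ne0$ we have
$z/\|z\|=b\inv E\{N\sign(N\T z)\}$. Apply this to $z=V^{-1/2}W$, and put
$\theta=V^{-1/2}N$. For fixed $\theta$, it follows from (\ref{e:canon}) that
$\theta\T Y^*/\|\theta\|$ is the scalar variate of Section~3.1, with
$\tau=\delta_*\theta_1/\|\theta\|$. Consequently
\[
 (V^{-1/2}g)_1=b\inv E\{N_1\,\eta(\delta_*\theta_1/\|\theta\|)\}
 =b\inv E\{|N_1|\,\eta(\delta_*|\theta_1|/\|\theta\|)\}.
\]
Since $\kappa<1$, we have $|\theta_1|/\|\theta\|\ge|N_1|/\|N\|$, and
Proposition~\ref{p:triples} gives
\[
 (V^{-1/2}g)_1\ge b\inv10^{-5}\delta_*^3\,E(N_1^4\|N\|^{-3})
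 \ge 3b\inv10^{-5}\delta_*^3\,(d+4)^{-3/2}.
\]
The last step is Jensen's inequality for the density $z_1^4\phi_d(z)/3$, under
which $\|z\|^2$ has mean $d+4$.

Thus $g$ and $V\inv g$ point along the positive first axis, which gives (i) in
the original co-ordinates. The matrix $V\inv\tilde V=I_d+V\inv gg\T$ has
$\lambda_*=1+g\T V\inv g$ and $\lambda_0=1$. Since $9b^{-2}>10$, part (ii)
follows. Finally, $\kappa<1$ means that the smallest eigenvalue of
$\Omega\inv V$ is simple, with eigenvector $\omega\inv\alpha$. So the matrix in
(iii) satisfies $H\T\Omega H=I_d$ and has first column
$\omega\inv\alpha/\alpha_*$. QED

\medskip
Part (iii) extends Proposition~2 of Capitanio (2012) to all mixing
distributions, with $V$ in place of $\Sigma$. Part (ii) uses only the
distribution of $Y$, and takes the place of her Proposition~6. When $\alpha=0$,
symmetry gives $g=0$; hence $\tilde V=V$ if and only if $\alpha=0$. The
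numerical constant in (\ref{e:gap}) has not been optimized.

For later use, write $V=e^{-B}$, where $B$ is symmetric with zero trace, and
put $u=D/\|D\|$. Then (\ref{e:tyler}) is the stationarity equation of
\begin{equation}\label{e:crit}
  \ell(B)=E\log(u\T e^Bu).
\end{equation}
The integrand is smooth in $B$, with derivatives bounded uniformly in $u$ on
bounded sets. It is convex along lines through the origin, being the logarithm
of a positive combination of exponentials. Its second derivative at the origin
in the direction $B\neq0$ is
\begin{equation}\label{e:hess}
  u\T B^2u-(u\T Bu)^2 .
\end{equation}
This is positive unless $u$ is an eigenvector of $B$, hence for almost all $u$.

\section{The best possible gap and the failure of kurtosis matrices}

At the skew-normal distribution the usual pairs have a gap of order
$\delta_*^4$, which is larger than the bound (\ref{e:gap}). We now show that
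such a gap is incompatible with success throughout the class.

\subsection{Regular pairs}

Let $\mathcal B_k$ be the Banach space of $k$ times continuously differentiable
functions on $\Real^d$ for which the norm
$\|f\|=\max_{|\nu|\le k}\sup_x e^{\|x\|^2/4}|\partial^\nu f(x)|$ is finite.

\begin{definition}
A scatter matrix is regular if, for some $k$, there is a twice continuously
differentiable map on a neighbourhood of $\phi_d$ in $\mathcal B_k$ which
agrees with it at all probability densities in that neighbourhood.
\end{definition}

The norm is strong, so this is a weak requirement. It holds for $\Sigma$. By
differentiation under the integral sign it also holds for
\[
 \mathcal K_w=E\left[w\{(Y-\mu)\T\Sigma\inv(Y-\mu)\}(Y-\mu)(Y-\mu)\T\right],
 \qquad\mu=E(Y),
\]
provided that $w$ is positive on $(0,\infty)$ and twice continuously
differentiable on $[0,\infty)$, with $w$, $w'$ and $w''$ of at most polynomial
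growth. The matrix $V$ is regular by the implicit function theorem, since
(\ref{e:crit}) is a bounded quadratic form in the density of $Y$ and has a
positive definite Hessian in $B$ at $(0,\phi_d)$. Then $\tilde V$ is regular
too, since $g$ is a bounded cubic form in the density depending smoothly on
$V$.

\begin{proposition}\label{p:nogo}
Let $V_1,V_2$ be regular scatter matrices.
\begin{itemize}
\item[(i)] There is a constant $c$ such that, at the skew-normal distribution,
$\Gamma=c\,\delta_*^4+O(\delta_*^6)$ as $\delta_*\to0$.
\item[(ii)] Suppose that $c\ne0$, and let $\epsilon_0>0$. For every
sufficiently small $\delta_*>0$ there is a mixing variable $S$ with at most two
values, and with $|S-1|\le\epsilon_0$, at which the pair fails.
\item[(iii)] For the pair $(\Sigma,\mathcal K_w)$, with $w$ monotone and not
constant, $c\ne0$.
\end{itemize}
In particular, $\inf_S|\Gamma|=O(\delta_*^6)$ for every regular pair.
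\end{proposition}
\emph{Proof.} Take $k$ large enough for both matrices. For $f$ near $\phi_d$,
put
\[
 \Gamma(f)=\frac{V_2(f)_{11}\,V_1(f)_{22}}{V_1(f)_{11}\,V_2(f)_{22}}-1 .
\]
This map is twice continuously differentiable. It equals the gap when $f$ is
the density of a canonical form whose components have been shifted and
rescaled. Let $L$ be its derivative at $\phi_d$.

\emph{Step 1: the derivative in quartic directions.} Both $V_i(\phi_d)$ are
multiples of $I_d$. Hence $L=\mathcal L_{11}-\mathcal L_{22}$, where
$\mathcal L$ is the derivative at $\phi_d$ of $d(V_2/\tr V_2-V_1/\tr V_1)$. For
orthogonal $P$, equivariance gives
\[
  \mathcal L\{h(P\T\cdot)\}=P\mathcal L(h)P\T
\]
whenever $h$ is smooth, has compact support and integrates to zero, because
$\phi_d+th$ is then a density for small $t$. By truncation and continuity the
identity extends to $h=q(\partial)\phi_d$, where $q$ is a homogeneous quartic
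polynomial. For a unit vector $a$, the matrix
$\mathcal L\{(a\T\partial)^4\phi_d\}$ has zero trace and commutes with the
orthogonal matrices fixing $a$. It therefore equals $c_0(aa\T-I_d/d)$, where
$c_0$ does not depend on $a$. Fourth powers of linear forms span the quartics,
so that
\[
 L\{q(\partial)\phi_d\}=\frac{c_0}{24}(\partial_1^2-\partial_2^2)\Delta q
\]
for every such $q$, with $\Delta$ the Laplacian. In particular,
\begin{equation}\label{e:schur}
 L(\partial_1^4\phi_d)=c_0,\qquad
 L(\partial_1^2\Delta\phi_d)=\frac{d+4}6\,c_0,\qquad
 L\{(\partial_1^2-\partial_2^2)\Delta\phi_d\}=\frac{d+4}3\,c_0 .
\end{equation}

\emph{Step 2: a two-parameter family.} Let $R$ take the values $2$ and $-1$
with probabilities $1/3$ and $2/3$, so that $E(R)=0$ and $E(R^2)=E(R^3)=2$. Let
$f_{\tau,\epsilon}$ be the density of (\ref{e:canon}) with $S=1+\epsilon R$ and
with $\tau$ in place of $\delta_*$, after each component has been standardized
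to mean zero and variance one. Near $(\tau,\epsilon)=(0,0)$, every derivative
of $f_{\tau,\epsilon}(x)$ in $(x,\tau,\epsilon)$ is uniformly
$O(e^{-\|x\|^2/3})$. Hence $(\tau,\epsilon)\mapsto f_{\tau,\epsilon}$ is a
smooth map into $\mathcal B_k$. Its Taylor coefficients can be read from the
moment generating function, since the functionals
$f\mapsto\int e^{\theta\T x}f(x)\dd x$ are continuous on $\mathcal B_k$ and
separate its points. For a homogeneous quartic $q$, the transform of
$q(\partial)\phi_d$ is $q(\theta)e^{\|\theta\|^2/2}$. Note also that
$\Gamma(f_{\tau,\epsilon})$ is even in $\tau$, by reflection, and vanishes at
$\tau=0$, by sphericity.

When $\epsilon=0$, the cumulant of order $r\ge3$ of the first component is that
of $|U|$ multiplied by $\tau^r(1-b^2\tau^2)^{-r/2}$. The fourth cumulant of
$|U|$ is $8(\pi-3)/\pi^2$. Therefore $\|f_{\tau,0}-\phi_d\|=O(|\tau|^3)$ and
\[
 \tfrac12(f_{\tau,0}+f_{-\tau,0})
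 =\phi_d+\frac{\pi-3}{3\pi^2}\,\tau^4\,\partial_1^4\phi_d+O(\tau^6).
\]
Averaging $\Gamma(f)=L(f-\phi_d)+O(\|f-\phi_d\|^2)$ over $f=f_{\pm\tau,0}$
proves (i), with $c=(\pi-3)c_0/(3\pi^2)$.

\emph{Step 3: a change of sign.} Before standardization, the moment generating
function is $E\{e^{S^2\|\theta\|^2/2}\,2\Phi(\tau S\theta_1)\}$, and
$2\Phi(z)=1+bz+O(z^3)$. Put $m_2=E(S^2)=1+2\epsilon^2$. The first component has
mean $b\tau$ and variance $m_2-b^2\tau^2$, and the others have variance $m_2$.
Let $t=\|\theta\|^2/(2m_2)$, and let $E_t$ denote expectation after reweighting
the distribution of $S$ by $e^{tS^2}$. Expansion in $\tau$ shows that the
cumulant generating function of $f_{\tau,\epsilon}$ is
\[
 \log E(e^{tS^2})+\frac{b\tau\theta_1}{m_2^{1/2}}\{E_t(S)-1\}
 +\frac{b^2\tau^2\theta_1^2}{2m_2^2}
 \{\var_t(S)-2\epsilon^2E_t(S)^2\}+O(|\tau|^3).
\]
The weight is proportional to $1+2t\epsilon R+O(\epsilon^2)$. Hence
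$E_t(S)=1+O(\epsilon^2)$ and
$\var_t(S)=2\epsilon^2+4t\epsilon^3+O(\epsilon^4)$. The coefficient of $\tau$
is thus $O(\epsilon^2)$, and that of $\tau^2$ is
$b^2\epsilon^3\theta_1^2\|\theta\|^2+O(\epsilon^4)$. It follows that
$f_{\tau,\epsilon}=f_{0,\epsilon}+\tau F_1+\tau^2F_2+O(|\tau|^3)$, where
\[
 \|F_1\|=O(\epsilon^2),\qquad
 F_2=b^2\epsilon^3\,\partial_1^2\Delta\phi_d+O(\epsilon^4).
\]
The derivative $\Gamma'(f_{0,\epsilon})$ is $L+O(|\epsilon|)$. By the chain
rule and (\ref{e:schur}),
\[
 \lim_{\tau\to0}\frac{\Gamma(f_{\tau,\epsilon})}{\tau^2}
 =\Gamma'(f_{0,\epsilon})F_2+\tfrac12\Gamma''(f_{0,\epsilon})(F_1,F_1)
 =\frac{b^2(d+4)}6\,c_0\,\epsilon^3+O(\epsilon^4).
\]
If $c_0\ne0$, choose $0<\epsilon_1\le\epsilon_0/2$ so small that this limit has
opposite signs at $\epsilon=\pm\epsilon_1$. For all small $\tau>0$, the same is
true of $\Gamma(f_{\tau,\pm\epsilon_1})$. By continuity
$\Gamma(f_{\tau,\epsilon})=0$ for some $|\epsilon|<\epsilon_1$, which proves
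(ii).

\emph{Step 4: weighted covariance matrices.} The function
\[
 h(x)=(\partial_1^2-\partial_2^2)\Delta\phi_d(x)
 =(x_1^2-x_2^2)(\|x\|^2-d-4)\phi_d(x)
\]
is orthogonal to all polynomials of degree at most two, so a perturbation in
this direction leaves $\mu$ and $\Sigma$ unchanged. For the pair
$(\Sigma,\mathcal K_w)$, the number $L(h)$ is therefore a positive multiple of
\[
 E\{w(\|N\|^2)(N_1^2-N_2^2)^2(\|N\|^2-d-4)\}.
\]
Since $\|N\|$ and $N/\|N\|$ are independent, this is a positive multiple of the
covariance between $w(\chi^2_{d+4})$ and $\chi^2_{d+4}$, which is not zero. Now
(\ref{e:schur}) gives (iii). The final assertion follows from (i) if $c=0$ and
from (ii) if $c\ne0$. QED

\medskip
The pair $(V,\tilde V)$ is regular and never fails, so it has $c=0$. Its
smallest gap over all mixing distributions is thus of exact order $\delta_*^6$,
which is the largest order that a regular pair can achieve.

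\subsection{The covariance and kurtosis matrices}

The matrix $\mathcal K$ displayed in Proposition~6 of Capitanio (2012) is
$\mathcal K_w$ with $w(r)=r^2$. The subsequent remark there on its trace
corresponds to the usual fourth moment matrix, with $w(r)=r$. By
Proposition~\ref{p:nogo}, both versions fail at some skewed scale mixtures in
every dimension $d\ge2$. For the fourth moment matrix all the exceptions can be
listed.

\begin{proposition}\label{p:fobi}
Let $w(r)=r$ and $\alpha\neq0$. Suppose that $E(S^4)<\infty$, and rescale $S$
so that $E(S^2)=1$. Put $m_j=E(S^j)$ and $A=m_1(1+m_4)-2m_3$. The pair
$(\Sigma,\mathcal K_w)$ fails if and only if $A<0$ and
\begin{equation}\label{e:fail}
 \delta_*^2=\frac\pi2\cdot
 \frac{(d+4)|A|}{2m_3(\pi-3m_1^2)+(d+1)m_1^2|A|}\,.
\end{equation}
\end{proposition}
\emph{Proof.} Put $t=b^2\delta_*^2$ and $y=m_1^2t$, and let $X$ be the
canonical form with standardized components. From (\ref{e:canon}), or from
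Proposition~4 of Capitanio (2012), we have $E(X_j^4)=3m_4$ and
$E(X_j^2X_k^2)=m_4$ for distinct $j,k\ge2$, while
\[
 E(X_1^2X_j^2)=\frac{m_4-2m_1m_3t+y}{1-y},\qquad
 E(X_1^4)=\frac{3m_4-12m_1m_3t+2\pi m_1m_3t^2+6y-3y^2}{(1-y)^2}.
\]
Equivalently,
\[
 E(X_1^2X_j^2)-m_4=\frac{m_1tA}{1-y},\qquad
 E(X_1^4)-3m_4=\frac{m_1t\{(6-3y)A+2m_3t(\pi-3m_1^2)\}}{(1-y)^2}.
\]
The eigenvalues are $\lambda_*=E(X_1^4)+(d-1)E(X_1^2X_2^2)$ and
$\lambda_0=E(X_1^2X_2^2)+(d+1)m_4$. Hence
\[
 \lambda_*-\lambda_0=\frac{m_1t}{(1-y)^2}
 \left[A\{d+4-(d+1)m_1^2t\}+2m_3t(\pi-3m_1^2)\right].
\]
Since $m_1\le1$ and $t<1$, this is positive when $A\ge0$. When $A<0$, the
expression in square brackets is an increasing affine function of $t$, and its
root gives (\ref{e:fail}). QED

\medskip
For the skew $t$ distribution with $\nu>4$ degrees of freedom,
$A=2m_1/\{(\nu-3)(\nu-4)\}$, and $A=0$ when $S^2$ has a gamma distribution. In
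these cases the pair always succeeds. If instead $S$ takes the values $1$ and
$2$ with equal probabilities, then after rescaling $m_1^2=9/10$, $m_3=6m_1/5$
and $A=-m_1/25$. The pair fails at
\[
  \delta_*^2=\frac{5\pi(d+4)}{600\pi+9d-1611},
\]
which is an admissible value for $2\le d\le31$. For $d=2$ it gives
$\delta_*\approx0.568$.

\section{Estimation of the canonical direction}

Consider a random sample of size $n\ge3$ from $Y$. Let $\hat V$ minimize the
average of $\log(D\T V\inv D)$ over all pairs of observations, subject to
$\det V=1$; this is the estimator of D\"umbgen (1998). Let $\hat g$ be the
average of $W/(W\T\hat V\inv W)^{1/2}$ over all ordered triples of distinct
observations, and put $\hat h=\hat V\inv\hat g$. This vector is the leading
eigenvector of the sample version of $V\inv\tilde V$.

The loss of an estimator is the squared sine of its angle with
$\omega\inv\alpha$, in the inner product defined by $\Omega$. The loss is affine
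invariant, and it is set to one if the estimator is zero or undefined.

\begin{proposition}\label{p:minimax}
There are positive constants $c_d$ and $C_d$, depending only on $d$, with the
following properties.
\begin{itemize}
\item[(i)] For every scale mixture of skew-normal distributions with
$\delta_*>0$, the expected loss of $\hat h$ is at most
$C_d\min\{1,(n\delta_*^6)\inv\}$.
\item[(ii)] For every $\tau\in(0,1/2]$ and every estimator, there is a
skew-normal distribution with $\delta_*=\tau$ at which the expected loss is at
least $c_d\min\{1,(n\tau^6)\inv\}$.
\end{itemize}
\end{proposition}
\emph{Proof.} All constants in the proof depend only on $d$.

(i) Start from $Y=Y^*$. The density of a skew-normal variate is at most twice
the corresponding normal density. Hence, given the mixing variables, the
density of $D$ is at most four times a spherical normal density, and the
density of $D/\|D\|$ with respect to the uniform distribution is at most four.
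By (\ref{e:kappa}),
\[
 1-\frac1d\le4E\left(\frac{\kappa\|N_\perp\|^2}{N_1^2+\kappa\|N_\perp\|^2}\right),
\]
so $\kappa\in(0,1)$ is bounded away from zero. Now rescale the first component
so that $V=I_d$. In the new co-ordinates, the condition number of $\Omega$ and
the density of $u=D/\|D\|$ are bounded by constants. By compactness of the unit
sphere of matrices $B$, the uniform measure of the set where (\ref{e:hess}) is
below $\varepsilon\|B\|^2$ tends to zero with $\varepsilon$, uniformly in $B$.
The mean of (\ref{e:hess}) is therefore at least $4a\|B\|^2$, for a constant
$a>0$.

Let $\hat\ell$ be the sample version of (\ref{e:crit}). Its gradient $G$ and
its Hessian at the origin are $U$-statistics with bounded kernels, so their
variances are $O(1/n)$. Moreover $E(G)=0$, and the third derivatives of
$\hat\ell$ are bounded on $\|B\|\le1$. By Chebyshev's inequality there is a
constant $r>0$ such that, outside an event of probability $O(1/n)$, we have
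$\|G\|<ar$ and
\[
 \hat\ell(B)\ge-\|G\|\,\|B\|+a\|B\|^2\qquad(\|B\|\le r).
\]
Since $\hat\ell(0)=0$, convexity along rays then gives $\hat\ell(B)>0$ whenever
$\|B\|>\|G\|/a$. So a minimizer $\hat B$ exists, and every minimizer satisfies
$\|\hat B\|\le\|G\|/a<r$.

In this case $\hat h$ differs by $O(\|\hat B\|)$ from the $U$-statistic with
kernel $W/\|W\|$, which has mean $g$ and variance $O(1/n)$. The mean of
$\|\hat h-g\|^2$, restricted to the complement of the exceptional event, is
thus $O(1/n)$. The loss is at most a constant times $\|\hat h-g\|^2/\|g\|^2$,
and never exceeds one. The result follows from (\ref{e:gap}).

(ii) Let $Z_0\sim\SN_1(0,1,\alpha_\tau)$, with
$\alpha_\tau=\tau(1-\tau^2)^{-1/2}$. Put $\sigma^2=1-b^2\tau^2$, and let $p$ be
the density of $X=(Z_0-b\tau)/\sigma$. For
$a_\vartheta=(\cos\vartheta,\sin\vartheta,0,\ldots,0)\T$, consider
\[
  f_\vartheta(x)=\phi_d(x)\,p(a_\vartheta\T x)/\phi(a_\vartheta\T x).
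\]
This is a skew-normal density with $\delta_*=\tau$ and canonical direction
$a_\vartheta$. The eigenvalues of its matrix $\Omega$ are $1$ and
$\sigma^{-2}<1.2$, so the loss is comparable to the Euclidean squared sine. The
Fisher information for $\vartheta$ is $I=E[\{p'(X)/p(X)+X\}^2]$, for every
$\vartheta$. With $\zeta=\phi/\Phi$,
\[
 \frac{p'(X)}{p(X)}+X=\sigma\inv
 \{b^2\tau^2Z_0-b\tau+\sigma^2\alpha_\tau\zeta(\alpha_\tau Z_0)\}.
\]
The function $\zeta$ is smooth and has at most linear growth, so that
$\zeta(z)=b-b^2z+O(z^2)$ uniformly on $\Real$. Also
$\sigma^2\alpha_\tau=\tau+O(\tau^3)$ and
$\sigma^2\alpha_\tau^2=\tau^2+O(\tau^4)$. The last display is therefore bounded
in absolute value by a constant times $\tau^3(1+Z_0^2)$, and $I=O(\tau^6)$.

Now $\int(f_\vartheta^{1/2}-f_0^{1/2})^2\le I\vartheta^2/4$. Take $\vartheta$
to be a small constant multiple of $\min\{1,(n\tau^6)^{-1/2}\}$. The
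distributions of the sample under $f_0$ and $f_\vartheta$ are then at total
variation distance at most $1/2$. Any line makes an angle of at least
$\vartheta/2$ with one of the lines spanned by $a_0$ and $a_\vartheta$. Hence,
under one of the two distributions, the estimator makes such an error with
probability at least $1/4$, and (ii) follows. QED

\medskip
The factor $\delta_*^3$ reflects the familiar singularity of the skew-normal
model at $\alpha=0$; see Chiogna (2005) for the scalar case.
Proposition~\ref{p:minimax} shows that, in fixed dimension, an unknown mixing
distribution with arbitrarily heavy tails costs only a constant factor compared
with the skew-normal model.

\subsection*{References}

\biblioitem Arevalillo, J.~M. \& Navarro, H. (2020). Data projections by
skewness maximization under scale mixtures of skew-normal vectors. \emph{Adv.
Data Anal. Classif.} \textbf{14}, 435--461. Earlier version: arXiv:1806.08144.

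\biblioitem Arevalillo, J.~M. \& Navarro, H. (2021). Skewness-based projection
pursuit as an eigenvector problem in scale mixtures of skew-normal
distributions. \emph{Symmetry} \textbf{13}, 1056.

\biblioitem Azzalini, A. \& Capitanio, A. (1999). Statistical applications of
the multivariate skew normal distribution. \emph{J. Roy. Statist. Soc., B}
\textbf{61}, 579--602.

\biblioitem Becquart, C., Archimbaud, A., Ruiz-Gazen, A., Pril\'c, L. \&
Nordhausen, K. (2024). Invariant coordinate selection and Fisher discriminant
subspace beyond the case of two groups. arXiv:2409.17631.

\biblioitem Branco, M.~D. \& Dey, D.~K. (2001). A general class of multivariate
skew-elliptical distributions. \emph{J. Multivariate Anal.} \textbf{79},
99--113.

\biblioitem Capitanio, A. (2012). On the canonical form of scale mixtures of
skew-normal distributions. arXiv:1207.0797. Published in \emph{Statistica}
\textbf{80}(2), 2020. Statement numbers refer to the arXiv version.

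\biblioitem Chiogna, M. (2005). A note on the asymptotic distribution of the
maximum likelihood estimator for the scalar skew-normal distribution.
\emph{Stat. Methods Appl.} \textbf{14}, 331--341.

\biblioitem Davis, C.~E. \& Quade, D. (1978). $U$-statistics for skewness or
symmetry. \emph{Comm. Statist. Theory Methods} \textbf{7}.

\biblioitem D\"umbgen, L. (1998). On Tyler's M-functional of scatter in high
dimension. \emph{Ann. Inst. Statist. Math.} \textbf{50}, 471--491.

\biblioitem D\"umbgen, L. \& Tyler, D.~E. (2005). On the breakdown properties
of some multivariate M-functionals. \emph{Scand. J. Statist.} \textbf{32},
247--264.

\biblioitem Kankainen, A., Taskinen, S. \& Oja, H. (2007). Tests of
multinormality based on location vectors and scatter matrices. \emph{Stat.
Methods Appl.} \textbf{16}, 357--379.

\biblioitem Loperfido, N. (2010). Canonical transformations of skew-normal
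variates. \emph{TEST} \textbf{19}, 146--165.

\biblioitem Randles, R.~H., Fligner, M.~A., Policello, G.~E. \& Wolfe, D.~A.
(1980). An asymptotically distribution-free test for symmetry versus asymmetry.
\emph{J. Amer. Statist. Assoc.} \textbf{75}, 168--172.

\biblioitem Tyler, D.~E. (1987). A distribution-free M-estimator of
multivariate scatter. \emph{Ann. Statist.} \textbf{15}, 234--251.

\biblioitem Tyler, D.~E., Critchley, F., D\"umbgen, L. \& Oja, H. (2009).
Invariant co-ordinate selection (with discussion). \emph{J. Roy. Statist. Soc.,
B} \textbf{71}, 549--592.

\biblioitem Wang, K., Karling, M.~J., Arellano-Valle, R.~B. \& Genton, M.~G.
(2023). Multivariate unified skew-$t$ distributions and their properties.
arXiv:2311.18294.

\biblioitem Zuo, B., Balakrishnan, N. \& Yin, C. (2023). An analysis of
multivariate measures of skewness and kurtosis of skew-elliptical
distributions. arXiv:2311.18176.

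\end{document}
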